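# Linear and Exponential Regimes of Nearest Neighbor Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the asynchronous nearest neighbor dynamics of Etesami, one of $n$ agents is selected at each step and moves a fraction $1-\mu_i$ of the way toward the agent closest to it. The known Lyapunov function has exponentially large weights, and the resulting bound on the convergence time contains a factor $2^n$. We ask whether the agents can really do exponentially much before they settle. We show that they can. In every dimension $d\ge 200$, if all $\mu_i$ exceed an absolute constant (very close to 1), then a suitable initial profile and selection order make one agent travel $2^{\Omega(n)}$ times the initial diameter $D_0$. In contrast, the total travel is $O(nD_0)$ under every selection order if $d=1$, or if all $\mu_i$ are at most a constant smaller than $1/4$. Finally, under uniformly random selection and with $\max_i\mu_i$ bounded away from 1, an $\epsilon$-equilibrium is reached in $O(n\log(nD_0/\epsilon))$ expected steps. This is optimal among bounds that do not depend on the dimension.

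## I. Introduction

When the network of a multi-agent system is determined by the agents' states, each move may change who listens to whom. If influence is also one-sided, the system may never settle, as was recently shown for the heterogeneous Hegselmann–Krause (HK) model [1]. The nearest neighbor dynamics introduced by Etesami [2] are a notable exception. Their network is directed and state-dependent, and their agents are heterogeneous, yet the sorted list of nearest neighbor distances decreases lexicographically whenever an agent moves.

Lexicographic descent gives weak quantitative information. In [2] it is converted into scalar descent using the weights $2^{n-1},\ldots,2,1$. For uniformly random selection, this bounds the expected time to reach an $\epsilon$-equilibrium by

$$\mathbb E[t_\epsilon]\le \frac{n2^nD_0}{(1-\mu_{\max})\epsilon}.\tag{1}$$

This paper asks whether the exponential belongs to the proof or to the dynamics.

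### A. Motivation

We study this question through the *total travel* $L$, the sum of the lengths of all moves. There are two reasons to do so.

- It is the natural cost of the process. It measures fuel when the agents are robots, and accumulated change of mind when they are people.
- It limits what a Lyapunov argument can achieve. A nonnegative function that drops by at least the length of each move must start at a value of at least $L$.

The argument of [2] gives $L\le 2^nD_0$. Since all opinions stay in their initial convex hull, an exponential $L$ would require some agent to turn back exponentially often, although it always heads for its closest neighbor.

We prove that this happens, under an adversarial selection order, in a fixed dimension and with a fixed small step fraction (Theorem 1). The example does not use ties, survives perturbation of the initial profile, and allows identical agents. Its constants are enormous, so its content is asymptotic. We also show that three of its features are needed. The travel is linear in $n$ on the line (Proposition 1) and for large steps (Theorem 2). Under uniformly random selection, for fixed $\mu_{\max}<1$, the bound (1) can be replaced by $O(n\log(nD_0/\epsilon))$ and the expected travel is $O(D_0n\log n)$ (Theorem 3).

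### B. Literature Review and Organization

To our knowledge, (1) is the best previous bound for this model, and no superpolynomial lower bound on its travel was known. Rossi and Frasca [3] study a related scalar model in which the selected agent averages its $k$ nearest neighbors, and prove almost sure consensus for $n<2k$. Berenbrink et al. [4] obtain polynomial convergence times for randomly updated HK dynamics, where the network is symmetric.

The total travel is the kinetic 1-energy in the terminology of Chazelle [5]. That work contains exponential lower bounds on the related total $s$-energy of averaging systems whose graphs can be chosen freely. Here the states dictate the graph, and only the order of updates is free. For HK dynamics with unit confidence bound, Chazelle and Wang [6] show that the squared lengths of the moves sum to at most $n^2/4$ under any order of updates. Corollary 1 rules out a polynomial analogue for nearest neighbor dynamics.

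We borrow the idea of a chain of gadgets, each running the next one twice, from the lower bounds of Vattani for $k$-means [7] and of Englert, Röglin and Vöcking for 2-opt [8]. Those bounds count iterations. To bound travel relative to the diameter, we need the largest gadget to run most often, so each gadget must increase the amplitude of a motion as well as its frequency. Comparing nearest neighbor distances with an optimal tour, as we do in Theorem 2, goes back to Rosenkrantz, Stearns and Lewis [9].

Section II describes the model and gives two baseline bounds. Section III constructs the exponential example. Sections IV and V treat large steps and random selection. Section VI lists open questions, and Appendix I verifies a geometric lemma.

### Notations

We write $[n]=\{1,\ldots,n\}$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. A prime on a quantity that depends on the opinions denotes its value after one update.

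## II. The Model and Two Baseline Bounds

There are $n\ge2$ agents with opinions $x_i(t)\in\mathbb R^d$ and parameters $\mu_i\in(0,1)$. Put $\alpha_i=1-\mu_i$, $\mu_{\max}=\max_i\mu_i$ and $\alpha=1-\mu_{\max}$. For a profile $\boldsymbol x=(x_1,\ldots,x_n)$, let $\rho_i=\min_{j\ne i}\|x_i-x_j\|$, and let $r(i)$ be an agent attaining the minimum. Ties are broken arbitrarily. At time $t$ one agent $i$ is selected and updates to

$$x_i(t+1)=\mu_ix_i(t)+(1-\mu_i)x_{r(i)}(t),$$

while the others stay put. The length of this move is $s_t=\alpha_i\rho_i(t)$. The diameter of the profile never exceeds its initial value $D_0$.

**Definition 1.** The *total travel* is $L=\sum_{t\ge0}s_t$. As in [2], a profile is an *$\epsilon$-equilibrium* if $\max_i\rho_i\le\epsilon$, and $t_\epsilon$ is the first time at which this holds.

We always have $\rho_{r(i)}\le\rho_i$. If agent $\ell$ makes a move of length $s$, then

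$$\rho_\ell'\le\rho_\ell-s,\qquad |\rho_i'-\rho_i|\le s\ \text{ for all } i,\qquad \rho_i'\le\rho_i\ \text{ if }\ell\notin\{i,r(i)\}.\tag{2}$$

The first bound below is implicit in [2]. We include its proof because we use it again in Section V.

**Proposition 1.** For every selection order, $L\le2^nD_0$. If $d=1$, then $L\le nD_0/2$.

*Proof.* Let $\rho_{(1)}\le\cdots\le\rho_{(n)}$ be the sorted distances, and let $V_b=\sum_kb^{n-k}\rho_{(k)}$ for $b\ge2$. This is the minimum weighted sum over all assignments of the weights $b^{n-k}$ to the agents. Suppose that $\ell$ moves by $s$. Rank the agents by $\rho_i$, putting $\ell$ first among its ties, and let $k$ be its rank. An agent of smaller rank has $\rho_i<\rho_\ell$, so $r(i)\ne\ell$. Keeping this assignment after the move and using (2), we get

$$V_b-V_b'\ge s\Big(b^{n-k}-\sum_{j>k}b^{n-j}\Big).\tag{3}$$

For $b=2$ the right-hand side equals $s$. Hence $L\le V_2(\boldsymbol x(0))\le2^nD_0$.

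On the line the agents keep their order. Let $W$ be the minimum weighted sum of the $n-1$ consecutive gaps over all assignments of the weights $1,\ldots,n-1$. A move shortens one gap by $s$ and lengthens at most one other gap by $s$. The second gap was at least as long as the first, so some optimal assignment gives it the smaller weight. Thus $W-W'\ge s$. Averaging over all assignments shows that initially $W\le nD_0/2$. ∎

## III. Exponential Travel with Small Steps

**Theorem 1.** Let $d\ge200$, let $K\ge1$ be an integer, and let $n\ge5\cdot10^8K$. Let $\mu_1,\ldots,\mu_n\in[1-10^{-18},1)$ be arbitrary. There are a nonempty open set of initial profiles and a finite selection order such that, from every profile in the set:

1. each selected agent has a unique nearest neighbor;
2. one agent makes $2^K$ round trips between two fixed balls that are at least $10^{-5}D_0$ apart.

In particular, for such $d$ and $\mu_i$, the supremum of $L/D_0$ over initial profiles and selection orders is $2^{\Theta(n)}$ as $n\to\infty$.

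The construction is a chain of *hubs* along an axis, at geometrically growing scales. Consecutive hubs are joined by many *branches*. One round trip of a hub resets all the branches that leave it. Each branch can then pull the next hub once, along a short segment almost orthogonal to the axis. With enough branches, these pulls add up to two round trips of larger amplitude. The number of branches needed is an absolute constant, and the dimension is chosen to make room for them.

We first let agents move by any fraction we choose, and remove this freedom in Section III-D. The constants are

$$\lambda=\tfrac54,\quad \delta=10^{-3},\quad \theta=2\cdot10^{-4},\quad \ell_1=\tfrac{\delta}{20},\quad \ell_2=\tfrac{\delta}{200},\quad h=\tfrac{\delta}{4000},\quad N=2.5\cdot10^7.$$

They satisfy $N\theta h=\lambda\delta$. We work in the subspace $\mathbb R\times\mathbb R^{199}$ of $\mathbb R^d$.

### A. The Layout

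There exist $6N$ unit vectors in $\mathbb R^{199}$ whose pairwise inner products are at most $0.45$ in absolute value. Indeed, let $g$ be uniform on $\{\pm199^{-1/2}\}^{199}$. For any fixed unit vector $v$, Hoeffding's inequality gives

$$\mathbb P(|\langle g,v\rangle|>0.45)\le2e^{-199\cdot0.45^2/2}<4\cdot10^{-9}.$$

Since $6N\cdot4\cdot10^{-9}<1$, the vectors can be chosen one at a time. Split them into three families of size $2N$.

For $k\in[K]$, *stage* $k$ consists of a hub $H_k$ and $4N$ branches. Branch $j$ has four agents $P_j,A_j,Q_j,B_j$ and a direction $g_j$; we suppress the stage index. The directions $g_1,g_3,\ldots,g_{4N-1}$ are the vectors of family $k\bmod3$, and $g_{2i}=-g_{2i-1}$. Consequently,

$$\langle g,\tilde g\rangle\le0.45\quad\text{for the directions of distinct branches whose stages differ by at most 2.}\tag{4}$$

Each agent stays near a fixed *site*. The agents $P_j,Q_j,H_k$ are *mobile*, and each has a list of *partners*.

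| Agent of stage $k$ | Site | Partners |
|---|---|---|
| $P_j$ | $\lambda^k(50,\,9g_j)$ | $H_{k-1}$ and $A_j$ |
| $A_j$ | $\lambda^k(52,\,18g_j)$ | never selected |
| $Q_j$ | $\lambda^k(60,\,11g_j)$ | $P_j$ and $B_j$ |
| $B_j$ | $\lambda^k(70,\,13g_j)$ | never selected |
| $H_k$ | $\lambda^k(60,\,0)$ | $Q_1,\ldots,Q_{4N}$ |

Stage 0 is a single agent $H_0$ with site $(60,0)$, which is never selected. This uses $1+K(16N+1)\le n$ agents. The remaining *spare* agents are placed at the origin and are never selected.

**Lemma 1.** Suppose that, for every $l$, each agent of stage $l$ is within $0.01\lambda^l$ of its site, and that the spare agents are within $0.01$ of the origin. Then each mobile agent is strictly closer to each of its partners than to any other agent. In stage $k$, its distance to each partner lies in $[9\lambda^k,12\lambda^k]$.

The proof is a short computation, given in Appendix I.

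### B. Admissible Strokes

A *stroke* moves a mobile agent part of the way toward one of its partners, called the *target*. A stroke in stage $k$ is *admissible* if, when it starts, the target is closer than every other partner by at least $10^{-7}\lambda^k$.

The agents $P_j$ and $Q_j$ each shuttle between a moving partner and a fixed one. In the next lemma, $y$ and $\bar y$ are the two positions of the moving partner, and $a$ is the position of the fixed one.

**Lemma 2.** Let $e$ be a unit vector and let $0<\ell<R$. Put $x^1=y+Re$, $x^0=x^1-\ell e$ and $a=2x^1-y+\ell e$. If $\langle y-\bar y,e\rangle\ge4\ell$, then

$$\|x^1-a\|-\|x^1-y\|=\ell,\qquad \|x^0-\bar y\|-\|x^0-a\|\ge\ell.$$

*Proof.* We have $\|x^1-a\|=R+\ell$ and $\|x^0-a\|=R+2\ell$. Moreover, $\|x^0-\bar y\|\ge\langle x^0-\bar y,e\rangle\ge R+3\ell$. ∎

The *base* of $H_k$ is its site, and its *apex* is $\lambda^k(60-\lambda\delta,0)$. For the rest of this subsection fix $k\in[K]$ and measure lengths in units of $\lambda^k$. Then $H_{k-1}$ has base $o=(48,0)$ and apex $(48-\delta,0)$.

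Let $\omega_j=-1$ for $1\le j\le N$ and for $2N<j\le3N$, and let $\omega_j=1$ for the other $j\in[4N]$. The hub $H_k$ will follow the polygon

$$z_0=(60,0),\qquad z_j=z_{j-1}+hu_j,\qquad u_j=(\omega_j\theta,\,g_j).$$

The first coordinate of $z_j$ lies in $[60-\lambda\delta,60]$. Its component in $\mathbb R^{199}$ is $0$ for even $j$ and $hg_j$ for odd $j$. In particular, $z_0=z_{2N}=z_{4N}$ is the base, $z_N=z_{3N}$ is the apex, and

$$\langle z_m-z_l,u_i\rangle\le\theta\lambda\delta+2h=0.00075\,\delta\quad\text{for all } i,l,m.\tag{5}$$

The agent $P_j$ will use two positions $p_j^0,p_j^1$, and $A_j$ sits at $a_j$, where

$$p_j^1=(50,9g_j),\quad e_j=\frac{(2,9g_j)}{\sqrt{85}},\quad p_j^0=p_j^1-\ell_1e_j,\quad a_j=2p_j^1-o+\ell_1e_j.$$

The agent $Q_j$ will use two positions $q_j^0,q_j^1$, and $B_j$ sits at $b_j$, where

$$q_j^0=z_{j-1}+11u_j,\quad v_j=\frac{q_j^0-p_j^1}{\|q_j^0-p_j^1\|},\quad q_j^1=q_j^0+\ell_2v_j,\quad b_j=2q_j^1-p_j^1+\ell_2v_j.$$

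**Lemma 3.** All these positions are within $0.008$ of the corresponding sites. Each move below is a stroke of length at least $h$, and is admissible under the stated condition.

| | Agent | Move | Target | Condition |
|---|---|---|---|---|
| (a) | $Q_j$ | $q_j^1\to q_j^0$ | $P_j$ | $P_j$ is at $p_j^1$ |
| (b) | $H_k$ | $z_{j-1}\to z_j$ | $Q_j$ | $Q_j$ is at $q_j^0$, and $Q_i$ is at $q_i^1$ for $i\ne j$ |
| (c) | $P_j$ | $p_j^1\to p_j^0$ | $H_{k-1}$ | $H_{k-1}$ is at its base |
| (d) | $Q_j$ | $q_j^0\to q_j^1$ | $B_j$ | $P_j$ is at $p_j^0$ |
| (e) | $P_j$ | $p_j^0\to p_j^1$ | $A_j$ | $H_{k-1}$ is at its apex |

*Proof.* We have $\|z_j-z_0\|\le\lambda\delta+h<0.0013$. Hence $q_j^0$ is within $0.0013+11\theta=0.0035$ of its site. It follows that $q_j^1$ is within $0.0035+\ell_2$ of its site, and $b_j$ is within $0.007+3\ell_2$ of its site. The points $p_j^0$ and $a_j$ are within $\ell_1$ of theirs. By construction, each move is directed toward its target and has length $\ell_1$, $\ell_2$ or $h\|u_j\|$.

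For nonzero vectors, $\big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\big\|\le2\|x-y\|/\|y\|$. Therefore $v_j$ is within $0.001$ of $(10,2g_j)/\sqrt{104}$, which gives

$$\langle e_j,v_j\rangle\ge\frac{38}{\sqrt{85\cdot104}}-0.001>0.4,\qquad \langle u_j,v_j\rangle\ge\frac2{\sqrt{104}}-0.001-\theta>0.19.\tag{6}$$

For (c) and (e), apply Lemma 2 with $e=e_j$, $\ell=\ell_1$, and with $y,\bar y$ the base and apex of $H_{k-1}$. Its hypothesis holds because $2\delta/\sqrt{85}>4\ell_1$. For (a) and (d), apply it with $e=v_j$, $\ell=\ell_2$, $y=p_j^1$ and $\bar y=p_j^0$. Its hypothesis holds because $\ell_1\langle e_j,v_j\rangle>0.4\ell_1=4\ell_2$. Both margins $\ell_1,\ell_2$ exceed $10^{-7}$.

For (b), let $\nu=\sqrt{1+\theta^2}$ be the common norm of the $u_i$. The target is at distance $11\nu$. For $i\ne j$, (5) and (6) give

$$
\begin{aligned}
\nu\|q_i^1-z_{j-1}\|&\ge\langle q_i^1-z_{j-1},u_i\rangle\\
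&=11\nu^2+\ell_2\langle v_i,u_i\rangle-\langle z_{j-1}-z_{i-1},u_i\rangle\\
&\ge11\nu^2+(0.00095-0.00075)\,\delta.
\end{aligned}
$$

The margin is thus at least $2\cdot10^{-7}/\nu>10^{-7}$. ∎

### C. The Doubling Schedule

Call stage $k$ *ready* if $H_k$ is at its base, every $Q_j$ is at $q_j^1$, and every $P_j$ is at $p_j^1$. Call it *spent* if the same holds with $p_j^0$ in place of $p_j^1$.

The procedure $\mathrm{Run}(k)$ performs the following steps for $j=1,\ldots,4N$.

1. If $k<K$ and $j\in\{1,2N+1\}$, call $\mathrm{Run}(k+1)$.
2. If $k<K$ and $j\in\{N+1,3N+1\}$, perform stroke (e) in every branch of stage $k+1$.
3. Perform strokes (a), (b), (c), (d), in this order, for branch $j$ of stage $k$.

**Lemma 4.** Suppose that $H_{k-1}$ is at its base and stages $k,\ldots,K$ are ready. Then all strokes of $\mathrm{Run}(k)$ are admissible, and $H_K$ makes $2^{K-k+1}$ round trips between its base and apex. At the end, stage $k$ is spent and all later stages are ready.

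*Proof.* We use downward induction on $k$. The procedure never moves $H_{k-1}$. Each execution of step 3 starts with $H_k$ at $z_{j-1}$, $P_j$ at $p_j^1$, and every $Q_i$ at $q_i^1$. The conditions for (a)–(d) in Lemma 3 then hold in turn. The step ends with $H_k$ at $z_j$, $P_j$ at $p_j^0$, and every $Q_i$ at $q_i^1$. Thus $H_k$ makes two round trips and stage $k$ ends up spent. This settles the case $k=K$.

Let $k<K$. Steps 1 and 2 take effect in the order 1, 2, 1, 2. In step 1 the hub $H_k$ is at $z_0$ or $z_{2N}$, which is its base. By induction, the call leaves stage $k+1$ spent and the later stages ready. In step 2 the hub is at $z_N$ or $z_{3N}$, which is its apex. The strokes (e) are therefore admissible, and they make stage $k+1$ ready again. The two calls give $2\cdot2^{K-k}$ round trips of $H_K$. ∎

### D. From Strokes to Updates

It remains to imitate the strokes with the given parameters $\mu_i$. Rounding errors do not accumulate, because moving toward a target replaces part of the mover's error by the target's error, for which we maintain a smaller bound.

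*Proof of Theorem 1.* Start with all stages ready and execute $\mathrm{Run}(1)$. Denote the positions in this ideal execution by $X_i$, and the positions in the actual dynamics by $x_i$. Put $\eta=10^{-9}$. In stage $k$, assign the tolerances

$$E_i=12\eta\lambda^k\ \text{ to } A_j,B_j,\qquad 13\eta\lambda^k\ \text{ to } P_j,\qquad 14\eta\lambda^k\ \text{ to } Q_j,\qquad 15\eta\lambda^k\ \text{ to } H_k.$$

This includes $H_0$. Spare agents get tolerance $\eta$. Since $15\lambda^{k-1}=12\lambda^k$, every partner $j$ of a mobile agent $i$ of stage $k$ satisfies

$$E_j\le E_i-\eta\lambda^k.\tag{7}$$

The open set consists of the profiles with $\|x_i-X_i\|<E_i$ for all $i$ at the start. Consider a stroke in which agent $i$ of stage $k$ moves a fraction $f$ of the way to agent $j$. By Lemmas 1 and 3, $f\ge h/12>2\cdot10^{-8}$. Replace the stroke by $m$ consecutive selections of $i$, where $m$ is the least integer with $\hat f:=1-\mu_i^m\ge f$. Then $0\le\hat f-f\le\alpha_i\le10^{-18}$.

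We claim that $\|x_l-X_l\|\le E_l$ for all agents $l$ between strokes. Assume this before the stroke in question. By Lemma 3, the actual profile satisfies the hypothesis of Lemma 1, so only a partner of $i$ can be its nearest neighbor. The difference between the distances from $i$ to two partners deviates from its ideal value by at most $60\eta\lambda^k<10^{-7}\lambda^k$. By admissibility, $j$ is the unique nearest neighbor of $i$.

This remains true during all $m$ updates, since a move toward $j$ reduces the distance to $j$ at least as much as any other distance. Hence $i$ ends at $(1-\hat f)x_i+\hat fx_j$. By (7), its new error is at most

$$(1-\hat f)E_i+\hat fE_j+(\hat f-f)\|X_j-X_i\|\le E_i-\big(2\cdot10^{-17}-12\cdot10^{-18}\big)\lambda^k<E_i.$$

This proves the claim, and with it the first assertion.

By Lemma 4, $H_K$ makes $2^K$ round trips between the balls of radius $15\eta\lambda^K$ around its base and apex. These balls are more than $10^{-3}\lambda^K$ apart. All sites, and the origin, lie in a cylinder of length $70\lambda^K$ and radius $18\lambda^K$. Its diameter is less than $79\lambda^K$, so $D_0\le80\lambda^K$. This proves the second assertion. The last one follows by taking $K=\lfloor n/(5\cdot10^8)\rfloor$ and using Proposition 1. ∎

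**Corollary 1.** In the setting of Theorem 1, $\sum_ts_t^p\ge2^K(\alpha D_0/9)^p$ for every $p>0$. Hence any nonnegative function of the profile that decreases by at least $s^p$ under every update of length $s$ takes a value of at least $2^K(\alpha D_0/9)^p$ at these initial profiles.

*Proof.* The hub $H_K$ makes more than $2^K$ strokes. By Lemma 1, the first update of each has length at least $9\alpha\lambda^K\ge\alpha D_0/9$. ∎

**Remark 1.** The case $p=1$ shows that the scalar Lyapunov function of [2] is optimal in size, up to the base of the exponential, among functions that pay for every move.

## IV. Linear Travel with Large Steps

A large step can be viewed as deleting an isolated point and inserting a new point very close to an existing one. We measure both operations by the cheapest path through all agents, at every scale at once.

**Theorem 2.** Suppose that $\mu_{\max}<1/4$. Let $m=\max\{\mu_{\max},1/8\}$ and $\kappa=\ln\frac1{4m}$. In every dimension and for every selection order,

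$$L\le\frac{10\,nD_0}{\kappa^2}.$$

Moreover, for $0<\epsilon\le D_0$, the number of updates in which the selected agent has $\rho_i>\epsilon$ is at most $\frac{2en}{\kappa}\big(\frac5\kappa+\ln\frac{D_0}\epsilon\big)$.

*Proof.* For $\sigma>0$ let $\phi_\sigma(a)=\min\{1,a/\sigma\}$. The edge costs $\phi_\sigma(\|x_i-x_j\|)$ obey the triangle inequality. Let $T_\sigma$ be the minimum cost of a path that visits every agent exactly once.

Suppose that agent $i$ updates, and put $\rho=\rho_i$. First delete $i$ from an optimal path. If $i$ is an interior vertex, its two edges have costs $u,v\ge\phi_\sigma(\rho)$, and the edge replacing them costs at most $\min\{1,u+v\}$. The saving is at least

$$\max\{0,u+v-1\}\ge2\phi_\sigma(\rho)-\phi_\sigma(2\rho).$$

If $i$ is an endpoint, the saving is at least $\phi_\sigma(\rho)$, so the same bound holds.

Next, reinsert $i$ at its new position, which is within $m\rho$ of $x_{r(i)}$. Putting it directly after $r(i)$ adds at most $2m\rho/\sigma$. Putting it at the end of the path adds at most 1. Choosing the cheaper option, we get

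$$T_\sigma-T_\sigma'\ge2\phi_\sigma(\rho)-\phi_\sigma(2\rho)-\phi_\sigma(2m\rho).\tag{8}$$

For $0<p<1$ and $a\ge0$ we have $p(1-p)\int_0^\infty\phi_\sigma(a)\sigma^{p-1}d\sigma=a^p$. Thus the function

$$\Psi=p(1-p)\int_0^\infty T_\sigma\,\sigma^{p-1}\,d\sigma$$

satisfies $0\le\Psi\le nD_0^p$ along the trajectory. Integrating (8) yields

$$\Psi-\Psi'\ge\big(2-2^p-(2m)^p\big)\rho^p.$$

Here $2m=e^{-\kappa}/2$ and $0<\kappa\le\ln2$. Since $e^y\le1+y+y^2$ for $y\le1$, the coefficient is at least $p\kappa-5p^2\ln^22$. This is at least $p\kappa/2$ when $p\le\kappa/5$. Writing $i_t$ for the agent selected at time $t$, we conclude that

$$\sum_t\rho_{i_t}(t)^p\le\frac{2nD_0^p}{p\kappa}\qquad\text{for }0<p\le\kappa/5.\tag{9}$$

For the first assertion, take $p=\kappa/5$ and use $s_t\le\rho_{i_t}(t)^pD_0^{1-p}$. For the second, take $p=(5/\kappa+\ln(D_0/\epsilon))^{-1}$. Each counted update contributes at least $\epsilon^p\ge D_0^p/e$ to (9). ∎

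## V. Uniformly Random Selection

We now let the selected agents be independent and uniform on $[n]$. By Corollary 1, a Lyapunov function of polynomial size cannot pay for every move. We use instead one that decreases in expectation.

The idea is simplest for identical agents. Then $\rho_i$ is multiplied by at most $1-\alpha$ when $i$ is selected, and by at most $1+\alpha$ when $r(i)$ is selected. These events are equally likely, so $\sqrt{\rho_i}$ has negative drift. Heterogeneity is handled by giving larger weights to faster agents.

Let $R_t=\sum_{u\ge t}s_u$ be the remaining travel, and let $\tau_\epsilon=\min\{t:R_t\le\epsilon\}$. From time $\tau_\epsilon$ on, every agent is within $\epsilon$ of its limit.

**Theorem 3.** Let $c_i=\lfloor16/\alpha_i\rfloor$ and $C=\max_ic_i-\min_ic_i$, so that $C\le16/\alpha$, and $C=0$ for identical agents. Under uniformly random selection, in every dimension and for $0<\epsilon\le D_0$,

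$$\mathbb E[t_\epsilon]\le\mathbb E[\tau_\epsilon]\le\frac{32n}{\alpha^2}\Big(3+(C+1)\ln\frac{16n}{\alpha^2}+\frac12\ln\frac{D_0}\epsilon\Big).\tag{10}$$

Thus, for fixed $\mu_{\max}<1$, we have $\mathbb E[t_\epsilon]=O(n\log(nD_0/\epsilon))$ and $\mathbb E[L]=O(D_0n\log n)$.

Conversely, fix $\mu\in(0,1)$ and let $\mu_i=\mu$ for all $i$. For every $n\ge4$ there is an initial profile in dimension $\lfloor n/2\rfloor$ with $\mathbb E[t_\epsilon]=\Omega(n\log(nD_0/\epsilon))$ for all $0<\epsilon\le D_0/3$.

*Proof.* Put $y_i=\sqrt{\rho_i}$. Condition on the past, fix an agent $i$, and let $j=r(i)$. We apply (2). If $i$ is selected, then

$$y_i'\le\sqrt{1-\alpha_i}\,y_i\le\big(1-\alpha_i/2-\alpha_i^2/8\big)y_i.$$

If $j$ is selected, then $y_i'\le(y_i^2+\alpha_jy_j^2)^{1/2}\le y_i+\alpha_jy_j/2$, because $y_j\le y_i$. In all other cases $y_i'\le y_i$. Therefore

$$n\,\mathbb E[y_i'-y_i]\le-\Big(\frac{\alpha_i}2+\frac{\alpha_i^2}8\Big)y_i+\frac{\alpha_j}2y_j.\tag{11}$$

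If $c_j\ge c_i$, then $16/\alpha_j>16/\alpha_i-1$, so $\alpha_j<\alpha_i/(1-\alpha_i/16)\le\alpha_i+\alpha_i^2/8$. In this case the right-hand side of (11) is at most $-\alpha^2y_i/16$. If $c_j<c_i$, it is at most $-\alpha^2y_i/16+y_j/2$.

Let $B=16n/\alpha^2$, $w_i=B^{\max_lc_l-c_i}$ and $Y=\sum_iw_iy_i$. When $c_j<c_i$, we have $w_iy_j\le w_jy_j/B\le Y/B$. Multiplying (11) by $w_i$ and summing over $i$ gives

$$n\,\mathbb E[Y'-Y]\le-\frac{\alpha^2}{16}Y+\frac n{2B}Y=-\frac{\alpha^2}{32}Y.$$

With $\beta=\alpha^2/(32n)=1/(2B)$, it follows that

$$\mathbb E[Y(t)]\le nB^C\sqrt{D_0}\,(1-\beta)^t.\tag{12}$$

In particular, $\sum_tY(t)$ is finite almost surely, so every $\rho_i(t)$ tends to 0. By (2), $\rho_i(t)\le\rho_i(u)+R_t$ for all $u\ge t$. Hence $\rho_i(t)\le R_t$, and $t_\epsilon\le\tau_\epsilon$ almost surely.

Next, $\mathbb E[\sqrt{s_u}]\le\mathbb E[Y(u)]/n$ and $\sqrt{R_t}\le\sum_{u\ge t}\sqrt{s_u}$. By (12) and Markov's inequality,

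$$\mathbb P(\tau_\epsilon>t)=\mathbb P(R_t>\epsilon)\le M(1-\beta)^t,\qquad M=2B^{C+1}\sqrt{D_0/\epsilon}.$$

Summing $\min\{1,M(1-\beta)^t\}$ over $t\ge0$ gives $\mathbb E[\tau_\epsilon]\le(2+\ln M)/\beta$, which implies (10). The bound on $\mathbb E[L]$ follows from $L\le D_0(\tau_{D_0}+1)$.

For the converse, let $q=\lfloor n/2\rfloor-1$ and let $\mathbf e_1,\ldots,\mathbf e_{q+1}$ be the standard basis. For each $i\in[q]$, place a pair of agents at $\mathbf e_i$ and $2\mathbf e_i$. Place the remaining two or three agents at $2\mathbf e_{q+1}$. Then $D_0=2\sqrt2$, so $\epsilon<1$.

Each pair stays on its initial unit segment, at distance at least $\sqrt2$ from all other agents. Its internal distance is multiplied by $\mu$ whenever one of its members is selected, which has probability $2/n$ at each step. Every pair must be selected before time $t_\epsilon$, and the first pair must be selected at least $\ln(1/\epsilon)/\ln(1/\mu)$ times. Hence

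$$\mathbb E[t_\epsilon]\ge\frac n2\max\Big\{\sum_{i=1}^q\frac1i,\ \frac{\ln(1/\epsilon)}{\ln(1/\mu)}\Big\}=\Omega\Big(n\log\frac{nD_0}\epsilon\Big).\qquad∎$$

**Remark 2.** For very small $\alpha$, a different bound is better than (10). With $b=3$, the right-hand side of (3) is at least $3^{n-k}s/2$. Averaging over the selected agent gives $\mathbb E[V_3']\le(1-\frac\alpha{2n})V_3$. Since $R_t\le V_2(\boldsymbol x(t))\le V_3(\boldsymbol x(t))$, the summation used above yields

$$\mathbb E[t_\epsilon]\le\frac{2n}\alpha\Big(2+n\ln3+\ln\frac{D_0}\epsilon\Big).$$

So the exponential in (1) can also be removed without worsening the dependence on $\mu_{\max}$.

**Remark 3.** In the last example, $L=q$ if every pair is selected infinitely often. The linear order in Theorem 2 is therefore optimal among dimension-free bounds. The proofs of the upper bounds in Theorems 2 and 3 apply to any norm.

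## VI. Conclusions and Further Discussions

The factor $2^n$ in the analysis of nearest neighbor dynamics reflects their true worst case. With small steps, in a fixed dimension and under an adversarial order, an agent can go back and forth exponentially many times over a constant fraction of the initial diameter. This cannot happen on the line or with large steps, and random selection leads to convergence in nearly linear expected time. Three questions remain open.

1) What is the least dimension in which the travel can be exponential? It lies between 2 and 200. Our value is not optimized, but the construction needs many well-separated directions around each hub, so the plane appears to require another idea.

2) For identical agents in high dimension, the worst-case travel is $O(nD_0)$ for each fixed $\mu<1/4$ and exponential for $\mu$ near 1. Is there a single threshold, and on which side is the midpoint rule $\mu=1/2$?

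3) What is the optimal dependence on $\alpha$ in Theorem 3? In particular, we do not know whether the heterogeneity factor $C+1$ is needed.

## References

[1] S. R. Etesami and B. Touri, "Heterogeneous Hegselmann–Krause dynamics need not converge," arXiv:2610.20783, 2026.

[2] S. R. Etesami, "A simple framework for stability analysis of state-dependent networks of heterogeneous agents," arXiv:1810.00135, 2018.

[3] W. S. Rossi and P. Frasca, "Asynchronous opinion dynamics on the $k$-nearest-neighbors graph," arXiv:1803.07401, 2018.

[4] P. Berenbrink, M. Hoefer, D. Kaaser, P. Lenzner, M. Rau, and D. Schmand, "Asynchronous opinion dynamics in social networks," arXiv:2201.12923, 2022.

[5] B. Chazelle, "The total $s$-energy of a multiagent system," *SIAM Journal on Control and Optimization*, vol. 49, no. 4, pp. 1680–1706, 2011.

[6] B. Chazelle and C. Wang, "Inertial Hegselmann–Krause systems," *IEEE Transactions on Automatic Control*, vol. 62, no. 8, pp. 3905–3913, 2017.

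[7] A. Vattani, "$k$-means requires exponentially many iterations even in the plane," *Discrete & Computational Geometry*, vol. 45, pp. 596–616, 2011.

[8] M. Englert, H. Röglin, and B. Vöcking, "Worst case and probabilistic analysis of the 2-Opt algorithm for the TSP," *Algorithmica*, vol. 68, pp. 190–264, 2014.

[9] D. J. Rosenkrantz, R. E. Stearns, and P. M. Lewis II, "An analysis of several heuristics for the traveling salesman problem," *SIAM Journal on Computing*, vol. 6, no. 3, pp. 563–581, 1977.

## Appendix I

*Proof of Lemma 1.* Fix a mobile agent of stage $k$ and measure lengths in units of $\lambda^k$. The squared distance from its site to each partner's site is 85 for $P_j$, 104 for $Q_j$, and 121 for $H_k$. The allowed displacements change these distances by at most $0.02$, so they lie in $[9,12]$.

The first coordinate of our agent lies in $[49.99,60.01]$. Spare agents and agents of stages at most $k-3$ have first coordinate below 36. Agents of stages at least $k+3$ have first coordinate above 97. All of them are at distance more than 12, so only stages $k-2,\ldots,k+2$ remain.

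Describe a site $(a,bg)$ by the pair $(a,b)$.

| Stage | $P$ | $A$ | $Q$ | $B$ | Hub |
|---|---|---|---|---|---|
| $k$ | $(50,9)$ | $(52,18)$ | $(60,11)$ | $(70,13)$ | $(60,0)$ |
| $k-1$ | $(40,7.2)$ | $(41.6,14.4)$ | $(48,8.8)$ | $(56,10.4)$ | $(48,0)$ |

Sites of stage $k-2$ have $a\le44.8$. In stages after $k$, hubs have $a\ge75$ and all other sites have $b\ge11.25$. By (4), the squared distance from a branch site $(a_0,b_0)$ of stage $k$ to a site $(a,b)$ of a different branch is at least

$$(a-a_0)^2+b_0^2+b(b-0.9b_0).\tag{13}$$

We now bound the squared distances to the sites of non-partners.

*The agent $P_j$.* Hubs other than $H_{k-1}$ give at least 181. In its own branch, $Q_j$ gives 104 and $B_j$ gives 416. For other branches, (13) reads $(a-50)^2+81+b(b-8.1)$. This is at least $89.1$ if $b\ge9$, and it equals $91.16$ at $(48,8.8)$. Every remaining site has $a\le44.8$ and gives at least $5.2^2+81-4.05^2>91$. All values thus exceed 89, against 85 for the partners.

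*The agent $Q_j$.* Hubs give at least 121, and $A_j$ gives 113. For other branches with $b\ge9$, (13) is at least $121+b(b-9.9)\ge112.9$. Branch sites with $b<9$ have $a\le48$ and give at least 144. All values thus exceed 112, against 104 for the partners.

*The hub $H_k$.* The squared distance to a site $(a,b)$ is exactly $(a-60)^2+b^2$. Non-partners in stage $k$ give at least 181. Later stages give at least $11.25^2>126$. The site $(56,10.4)$ gives $124.16$, and all other earlier sites have $a\le48$ and give at least 144. All values thus exceed 124, against 121 for the partners.

Each of $\sqrt{89}-\sqrt{85}$, $\sqrt{112}-\sqrt{104}$ and $\sqrt{124}-11$ exceeds $0.13$. The allowed displacements change a difference of two distances by at most $0.03+0.01\lambda^2<0.05$. Every partner therefore remains strictly closer than every non-partner. ∎
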